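# Convex Distance Operator Transport in Arbitrary Dimension: The Sample Complexity in $L_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples Convex Distance Operator Transport (CDOT) needs when the dimension is not fixed. Consider data of diameter one in $\ell_p^d$, where $1\le p<\infty$, and set $q=\max\{2,p\}$. The logarithm of the minimax sample size for accuracy $\varepsilon$ has order
$$d\log\Big(1+\frac{1}{d\,\varepsilon^{q}}\Big),$$
uniformly in $d$ and small $\varepsilon$. In particular, empirical CDOT converges on all bounded subsets of $L_p$ at the optimal rate $(\log n)^{-1/q}$, with no regularity assumption. On metrics of negative type, the optimal rate is $(\log n)^{-1/2}$. The same answers hold for two-sample testing and for the Gromov–Wasserstein (GW) distance. The upper bound rests on a sharp shattering estimate for $L_p$ balls. The lower bound shows that a bounded number of anchor points can prevent CDOT from exploiting dispersed couplings.

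## 1. Introduction

Optimal transport compares distributions on a common space, and the Gromov–Wasserstein (GW) distance extends this comparison to different metric-measure (mm) spaces (Mémoli, 2011; Vayer et al., 2020). Chung, Song, Kim and Park (2026) split the GW cost into a convex operator term and a *dispersion* term. Dropping the latter gives their CDOT discrepancy, a pseudometric computed by a convex program.

Their statistical guarantee, however, passes through the Wasserstein distance between a measure and its sample. In the worst case, making that distance smaller than $\varepsilon$ requires $\log n$ of order $d\log(1/\varepsilon)$. The guarantee therefore gives no uniform control once $d$ exceeds $\log n$.

There is reason to think that CDOT does much better. Suppose that the features are constant and that every point has the same mean distance to the rest of the space, as on a sphere. The independent coupling then puts the space within $n^{-1/2}$ of its sample, in every dimension (Section 3.3). This raises our question:

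> *What does dimension actually cost CDOT, and does dropping the dispersion term lower that cost?*

We answer it for every $\ell_p$ geometry with $p<\infty$. The findings are summarized below and in Table 1.

- **Joint dependence on dimension and accuracy.** One formula gives the logarithm of the sample complexity for all $d$, up to constants independent of $d$.
- **Saturation.** Dimension stops mattering at $d\asymp\varepsilon^{-\max\{2,p\}}$.
- **Comparison with GW.** GW obeys the same formula. In the worst case, dispersion saves at most a constant factor in $\log n$.
- **Other norms.** Cotype gives a lower bound in every infinite-dimensional Banach space. An arbitrarily small renorming of Hilbert space can destroy every bound of the form $\log n\le C\varepsilon^{-r}$.

**Table 1.** Order of $\log n$ needed for accuracy $\varepsilon$, for both CDOT and GW.

| Spaces of diameter at most one | Order of $\log n$ |
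|---|---|
| $\ell_p^d$ with $d\le\varepsilon^{-q}$ | $d\log\big(2/(d\varepsilon^q)\big)$ |
| $\ell_p^d$ with $d\ge\varepsilon^{-q}$, or $L_p$ | $\varepsilon^{-q}$ |
| All metrics of negative type | $\varepsilon^{-2}$ |

Section 2 gives notation and earlier work. Section 3 states the main theorem and its two ingredients, and Section 4 draws consequences. Section 5 discusses limitations. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notations

Fix a fusion weight $0<\alpha\le1$ and a compact feature space $\mathcal M\subset\mathbb R^m$ of diameter at most one. An attributed mm space $\mathfrak X=(\mathcal X,\rho_{\mathcal X},\mu,f_{\mathcal X})$ consists of a compact metric space of diameter at most one, a Borel probability measure, and a continuous map $f_{\mathcal X}:\mathcal X\to\mathcal M$. We identify a space with the support of its measure. Replacing $\mu$ by the empirical measure $\hat\mu$ of $n$ independent draws gives $\hat{\mathfrak X}_n$.

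Let $\mathfrak Y$ carry the measure $\nu$, and let $(X,Y)\sim\pi$ be a coupling of $\mu$ and $\nu$. Write
$$(D_\mu u)(x)=\int\rho_{\mathcal X}(x,x')u(x')\,\mu(dx'),\qquad (T_\pi v)(x)=\mathbb E[v(Y)\mid X=x].$$
The operator $\Gamma_\pi=D_\mu T_\pi-T_\pi D_\nu$ has kernel
$$\Gamma_\pi(x,y)=\mathbb E[\rho_{\mathcal X}(x,X)\mid Y=y]-\mathbb E[\rho_{\mathcal Y}(Y,y)\mid X=x].\tag{1}$$
The feature cost and the two structural costs are
$$\mathcal F(\pi)=\mathbb E\|f_{\mathcal X}(X)-f_{\mathcal Y}(Y)\|_2^2,\qquad \mathcal R(\pi)=\|\Gamma_\pi\|_{\rm HS}^2,$$
$$\mathcal R_{\rm GW}(\pi)=\mathbb E_{\pi\otimes\pi}|\rho_{\mathcal X}(X,X')-\rho_{\mathcal Y}(Y,Y')|^2.$$

Set $\mathcal L=(1-\alpha)\mathcal F+\frac\alpha2\mathcal R$ and $d_{\rm CT}=\min_\pi\mathcal L^{1/2}$. Define $d_{\rm GW}$ in the same way with $\mathcal R_{\rm GW}$ in place of $\mathcal R$. It is a pseudometric by gluing and Minkowski's inequality. Chung et al. (2026, Theorems 3.5 and 3.7) prove that $d_{\rm CT}$ is a pseudometric and that $\mathcal R\le\mathcal R_{\rm GW}$. Hence $d_{\rm CT}\le d_{\rm GW}$.

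Let $\mathscr C_{p,d}$ be the class of attributed mm spaces that embed isometrically in $\ell_p^d$, or in $L_p=L_p[0,1]$ when $d=\infty$. A metric has *negative type* if $\rho(x,y)=\|\phi(x)-\phi(y)\|^2$ for some map $\phi$ into a Hilbert space. Examples are Euclidean distances, diffusion distances, tree metrics and $L_1$.

Throughout, $q=\max\{2,p\}$. Positive constants $c,C$ may change between lines and depend only on $p,\alpha,m$.

### 2.2 Related Work

Chung et al. (2026, Theorem 5.6) bound the CDOT risk by empirical Wasserstein errors under four regularity assumptions. For GW, sharp polynomial rates and minimax results in fixed dimension are due to Zhang et al. (2024), Kato and Wang (2025), and Leung, Okada and Wong (2026a,b). Our concern is uniformity in the dimension.

The closest dimension-free results concern inner products. Jain, Sah and Sawhney (2022) and Boedihardjo, Strohmer and Vershynin (2023) approximate a covariance with error $(\log N)^{-1/2}$ using $N$ cells. Our upper bound for negative type is close to theirs. Alon and Klartag (2017) find a dependence on dimension like that of Table 1 for Euclidean inner-product sketches. Shattering by *linear* functionals on normed spaces was studied by Gurvits (2001) and Mendelson and Schechtman (2004).

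We borrow three further tools. The first is the entropy theorem of Rudelson and Vershynin (2006). The second is the partition of a kernel by similarity of its rows (Lovász and Szegedy, 2010). The third is the principle that exact doubly stochastic intertwiners respect iterated degrees (Ramana, Scheinerman and Ullman, 1994), which we use in quantitative form.

## 3. Sample Complexity

### 3.1 Main Result

**Definition 3.1 (Sample complexities).** Fix a class of spaces and a discrepancy $\Delta\in\{d_{\rm CT},d_{\rm GW}\}$. Estimators and tests see the pairwise distances and features of $n$ independent draws from each space. Each requirement below must hold throughout the class.

- $n_{\rm emp}(\varepsilon)$ is the least $n_0$ such that $\mathbb E\Delta(\mathfrak X,\hat{\mathfrak X}_n)\le\varepsilon$ for all $n\ge n_0$.
- $n_{\rm est}(\varepsilon)$ is the least $n$ for which some estimator of $\Delta(\mathfrak X,\mathfrak Y)$ has mean absolute error at most $\varepsilon$.
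- $n_{\rm test}(\varepsilon)$ is the least $n$ for which some test distinguishes $\mathfrak X=\mathfrak Y$ from $\Delta(\mathfrak X,\mathfrak Y)\ge\varepsilon$, with both error probabilities at most $1/3$.

Put
$$\Psi_d(\varepsilon)=d\log\Big(1+\frac1{d\varepsilon^q}\Big),\qquad\Psi_\infty(\varepsilon)=\varepsilon^{-q}.$$

**Theorem 3.2 (Sample complexity).** *Let $1\le p<\infty$. There are $c,C,\varepsilon_0>0$, depending only on $p,\alpha,m$, with the following property. For every $d\in\mathbb N\cup\{\infty\}$ and $0<\varepsilon\le\varepsilon_0$, each $n_*\in\{n_{\rm emp},n_{\rm est},n_{\rm test}\}$ on the class $\mathscr C_{p,d}$ satisfies*
$$c\,\Psi_d(\varepsilon)\le\log n_*(\varepsilon)\le C\,\Psi_d(\varepsilon),$$
*for both CDOT and GW. On the class of all spaces of negative type, the same holds with $\varepsilon^{-2}$ in place of $\Psi_d(\varepsilon)$.*

*Proof.* See Appendices C.2 and C.4. ∎

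The function $\Psi_d$ increases with $d$. Taking $\varepsilon$ to be a constant multiple of $(\log n)^{-1/q}$ therefore gives, for large $n$,
$$\sup_{\mathfrak X\in\mathscr C_{p,d}}\mathbb E\,d_{\rm CT}(\mathfrak X,\hat{\mathfrak X}_n)\asymp(\log n)^{-1/q}\qquad\text{whenever }\log n\le d\le\infty.\tag{2}$$
In this range, the plug-in estimator of CDOT is minimax optimal up to a constant factor.

### 3.2 Upper Bound: Shattering by Balls

To approximate a distance operator, it suffices to approximate each distance profile $\rho(x,\cdot)$ in $L^2(\mu)$. This can be far cheaper than approximating the point $x$.

A function class $\mathcal H$ *$t$-shatters* $y_1,\dots,y_k$ if there are thresholds $r_i$ such that every $\sigma\in\{\pm1\}^k$ admits $h_\sigma\in\mathcal H$ with
$$\sigma_i\big(h_\sigma(y_i)-r_i\big)\ge t\quad\text{for all }i.$$
Let $\operatorname{fat}_t(\mathcal H)$ be the supremum of such $k$.

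**Theorem 3.3 (Shattering by $L_p$ balls).** *Let $1<p<\infty$. Let $\mathcal H$ consist of the functions $y\mapsto\|x-y\|_p$ on $L_p$, where $x$ ranges over a ball of radius $R$. Then $\operatorname{fat}_t(\mathcal H)\le(CR/t)^q$ for all $t>0$.*

*Proof.* See Appendix C.1. ∎

The shattered points may lie anywhere in $L_p$. This lets us apply the theorem to small pieces of the space, which is how the dependence on $d$ arises.

### 3.3 Lower Bound: Anchors Against Dispersion

Symmetric examples cannot give the lower bound. Suppose that $D_\mu1$ equals a constant $\bar h$. For the independent coupling of $\mu$ and $\hat\mu$, equation (1) gives
$$\mathbb E\,\mathcal R=\mathbb E\Big(\bar h-\frac1n\sum_{j=1}^n\rho(X_1,X_j)\Big)^2\le\frac1n.$$

Our example breaks the symmetry in three stages. A bounded number of *anchors* are identified by their mean distances. The anchors identify $k$ *probes*, and the probes identify exponentially many *cloud* points. Let $J=\lceil2q\rceil$.

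**Theorem 3.4 (Anchored spaces).** *There are $c_0,L_0>0$, depending only on $p$, with the following property. Let $k\ge2$ be a power of two and let $L\ge L_0$. There exist a finite set $\mathcal S\subset\ell_p^{k+J+1}$ of diameter at most one, a subset $\mathcal C$ with $|\mathcal C|\ge L^{k/4}$, and a probability measure $\beta$ on $\mathcal S\setminus\mathcal C$, for which the following holds.*

*Let $\mu_0$ be uniform on $\mathcal C$, and let $\nu_0$ be any probability measure on $\mathcal C$ with at most $|\mathcal C|/4$ atoms. Then every coupling $\pi$ of $\mu=\frac23\beta+\frac13\mu_0$ and $\nu=\frac23\beta+\frac13\nu_0$ satisfies*
$$\mathcal R(\pi)^{1/2}\ge c_0\,k^{-1/q}L^{-2}.$$

*Proof.* See Appendix C.3. ∎

Thinning the cloud thus moves the space in CDOT. A random thinning is nevertheless invisible to a small sample, which gives the minimax lower bound.

## 4. Consequences

### 4.1 Risk Consistency

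Let $Q_X$ and $Q_Y$ be CDOT-optimal couplings between the two spaces and their samples of size $n$. Denote the corresponding discrepancies by $e_X$ and $e_Y$. Gluing $Q_X$, an empirical coupling $\hat\pi$, and $Q_Y$ gives a population coupling $\Phi(\hat\pi)$. This is the lifting of Chung et al., except that they take Wasserstein-optimal $Q_X$ and $Q_Y$.

**Corollary 4.1 (Dimension-free risk).** *If $\hat\pi$ minimizes the empirical CDOT objective up to an error $\zeta$, then*
$$\mathcal L(\Phi(\hat\pi))^{1/2}\le d_{\rm CT}(\mathfrak X,\mathfrak Y)+\sqrt\zeta+2(e_X+e_Y).$$
*For $n\ge2$, we have $\mathbb E(e_X+e_Y)\le C(\log n)^{-1/q}$ on $\mathscr C_{p,\infty}$. The same holds with $q=2$ on spaces of negative type.*

*Proof.* The proof of the triangle inequality in Chung et al. shows that $\mathcal L^{1/2}$ is subadditive under gluing. By the triangle inequality, the square root of the empirical objective at $\hat\pi$ is at most $d_{\rm CT}(\mathfrak X,\mathfrak Y)+e_X+e_Y+\sqrt\zeta$. This proves the display. The rate follows from Theorem 3.2. ∎

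No assumption on atoms, ties, Lipschitz features or stability of optimal plans is needed.

### 4.2 Other Norms

**Corollary 4.2 (Banach spaces).** *Consider CDOT on mm spaces contained in an infinite-dimensional Banach space $E$, and let $\varepsilon$ be small.*

1. *If the infimum $q_E$ of the cotypes of $E$ is finite, then $\log n_{\rm test}(\varepsilon)\ge c\,\varepsilon^{-q_E}$, where $c$ depends only on $q_E$ and $\alpha$.*
2. *For every $0<\eta\le1$, there is a space $E$ that is $(1+\eta)$-isomorphic to $\ell_2$ and satisfies $\varepsilon^{r}\log n_{\rm test}(\varepsilon)\to\infty$ as $\varepsilon\to0$, for every $r$.*

*Proof.* See Appendix C.5. ∎

The spaces $L_p$ attain the first bound, since their cotype index is $q$. The second statement shows that cotype alone cannot give the matching upper bound.

## 5. Discussion

On $\ell_p$ data, the cost of dimension for CDOT grows until $d\asymp\varepsilon^{-\max\{2,p\}}$ and then saturates. Dispersion can make symmetric instances easy, but it does not change the worst-case order of $\log n$.

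There are two limitations. First, we determine $\log n$ only up to constants. For fixed $d$ this does not identify the polynomial exponent, and the GW results cited in Section 2.2 are more precise there. Second, the constants depend on $p$, so the theorem does not cover $\ell_\infty$ or general shortest-path metrics.

It remains open whether $\varepsilon^2\log n_{\rm est}(\varepsilon)$ converges on Hilbert space, and whether CDOT and GW have different limits.

## A. Proof Roadmap

For either discrepancy, Markov's inequality and the plug-in estimator give
$$n_{\rm test}(6\varepsilon)\le n_{\rm est}(\varepsilon)\le n_{\rm emp}(\varepsilon/2).$$
Since $d_{\rm CT}\le d_{\rm GW}$, all six complexities at accuracy $\varepsilon$ lie between $n^{\rm CT}_{\rm test}(12\varepsilon)$ and $n^{\rm GW}_{\rm emp}(\varepsilon/12)$. Moreover,
$$\log(1/\varepsilon)\le\Psi_d(\varepsilon)\le\varepsilon^{-q},\qquad \Psi_d(\varepsilon/a)\le a^q\,\Psi_d(\varepsilon)\quad(a\ge1).\tag{3}$$

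It therefore suffices to bound $n^{\rm GW}_{\rm emp}$ from above and $n^{\rm CT}_{\rm test}$ from below. Appendices C.1–C.2 do the former, and Appendices C.3–C.4 do the latter.

## B. Useful Lemmas

**Lemma B.1 (Rudelson and Vershynin, 2006).** *There is an absolute constant $K$ with the following property. Suppose that $t,v>0$ and that $\operatorname{fat}_{st}(\mathcal H)\le v/s$ for all $s\ge1$. For every finitely supported probability measure $\mu$, a subset of $\mathcal H$ with pairwise $L^2(\mu)$ distances exceeding $Kt$ has at most $e^{Kv}$ elements.*

This is the majorant form of their Theorem 1.3, proved in that paper. For bounded measurable functions it extends to every probability measure, because finitely many strict separations persist under a large enough sample.

From now on, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**Lemma B.2 (Rademacher bound).** *Let $1<p<\infty$ and $y_1,\dots,y_k\in L_p$, and put $w_i=\max\{1,\|y_i\|_p\}$. Then*
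$$\mathbb E\sup_{\|x\|_p\le1}\sum_{i=1}^k\sigma_iw_i^{1-p}\|x-y_i\|_p^p\le Ck^{1-1/q}.$$

*Proof.* Put $\Lambda=k^{1-1/q}\ge\sqrt k$ and $z_i=y_i/w_i$. Define
$$g(s,y)=|s-y|^p-|s|^p-|y|^p,\qquad G_\omega(s)=\sum_i\sigma_iw_i^{1-p}g(s,y_i(\omega)).$$
The sum in the lemma equals
$$\|x\|_p^p\sum_i\sigma_iw_i^{1-p}+\sum_i\sigma_iw_i^{1-p}\|y_i\|_p^p+\int_0^1G_\omega(x(\omega))\,d\omega.$$
The first term contributes at most $\sqrt k$, and the second has mean zero. Since $G_\omega(0)=0$ and $\|x\|_p\le1$, the third is at most
$$\Lambda+\int_0^1\sup_s\big(G_\omega(s)-\Lambda|s|^p\big)\,d\omega\le\Lambda+\int_0^1\!\int_{\mathbb R}\big(|G_\omega'(s)|-p\Lambda|s|^{p-1}\big)_+\,ds\,d\omega.\tag{4}$$

Fix $\omega$ and let $a=\big(\frac1k\sum_i|z_i(\omega)|^p\big)^{1/p}$. If $a=0$, then $G_\omega=0$, so assume $a>0$. The derivative $G_\omega'(s)$ is a Rademacher sum, and we bound its coefficients.

- If $p\le2$, the function $\operatorname{sgn}(s)|s|^{p-1}$ is $(p-1)$-Hölder. The $i$th coefficient is therefore at most $C|z_i|^{p-1}$ in absolute value. Jensen's inequality gives $(\sum_i|z_i|^{2p-2})^{1/2}\le\sqrt k\,a^{p-1}$.
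- If $p\ge2$, the mean value theorem and $w_i\ge1$ bound the coefficient by $C(|z_i|^{p-1}+|z_i||s|^{p-2})$. Since $2p-2\ge p$, we have $(\sum_i|z_i|^{2p-2})^{1/2}\le k^{1-1/p}a^{p-1}$. Also $(\sum_iz_i^2)^{1/2}\le\sqrt k\,a$.

In both cases, the coefficient vector has Euclidean norm at most
$$V=C\Lambda a^{p-1}(1+|s|/a)^{q-2}.$$
Integrating Hoeffding's tail bound gives, for $b\ge0$,
$$\mathbb E(|G'_\omega(s)|-b)_+\le\sqrt{2\pi}\,Ve^{-b^2/(2V^2)}.$$
After substituting $s=au$, the expected inner integral in (4) is at most
$$C\Lambda a^p\int_{\mathbb R}(1+|u|)^{q-2}\exp\Big(-\frac{c|u|^{2p-2}}{(1+|u|)^{2q-4}}\Big)du\le C\Lambda a^p.$$
The integral converges because $(2p-2)-(2q-4)=2\min\{p-1,1\}>0$. Finally, $\int_0^1a(\omega)^p\,d\omega\le1$. ∎

**Lemma B.3 (Coupling identity).** *For $u\in L^2(\mu)$ and $v\in L^2(\nu)$,*
$$\mathbb E_\pi(u(X)-v(Y))^2=\langle u,u-T_\pi v\rangle_\mu+\langle v,v-T_\pi^*u\rangle_\nu.$$

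*Proof.* Both sides equal $\|u\|_\mu^2+\|v\|_\nu^2-2\mathbb E[u(X)v(Y)]$. ∎

## C. Proofs

### C.1 Proof for Theorem 3.3

**Step 1: Large thresholds.** Suppose that $k$ points are $t$-shattered with centers $x_\sigma$ in a ball of radius $R$, and that every threshold is at least $R/2$. We claim that $k\le(CR/t)^q$.

Translate and rescale so that the ball is the unit ball. A pattern with $\sigma_i=-1$ shows that $\|y_i\|_p\le1+r_i$, so $w_i\le3r_i$. For $b\ge0$ and $r>0$, we have $|b^p-r^p|\ge r^{p-1}|b-r|$. Hence
$$\sigma_iw_i^{1-p}\big(\|x_\sigma-y_i\|_p^p-r_i^p\big)\ge3^{1-p}t.$$
Sum over $i$ and average over $\sigma$. Lemma B.2 gives $tk\le Ck^{1-1/q}$, which proves the claim.

**Step 2: All thresholds.** By scaling, take $R=1$. Step 1 allows at most $(C/t)^q$ indices with $r_i\ge1$.

For $j\ge0$, let $I_j=\{i:2^{-j-1}\le r_i<2^{-j}\}$. Distances are nonnegative, so every threshold is at least $t$. Thus $I_j$ is empty unless $2^{-j}>t$.

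If $I_j$ is nonempty, fix $i_0\in I_j$ and keep only the patterns with $\sigma_{i_0}=-1$. Their centers lie within $2^{-j}$ of $y_{i_0}$ and still shatter the other points indexed by $I_j$. Step 1 gives
$$|I_j|\le1+(C2^{-j}/t)^q\le(C'2^{-j}/t)^q.$$
Summing over $j$ completes the proof. ∎

### C.2 Proof for Theorem 3.2: Upper Bound

Let $N(\varepsilon)$ be the largest number of profiles $\rho(x,\cdot)$, $x\in\mathcal X$, whose pairwise $L^2(\mu)$ distances exceed $\varepsilon$.

**Step 1: Two more shattering bounds.** If $\mathcal H$ $t$-shatters $y_1,\dots,y_k$, then $tk\le\mathbb E\sup_h\sum_i\sigma_ih(y_i)$.

For a metric of negative type, choose $\phi$ to vanish at one point, so that $\|\phi\|\le1$. Expanding $\|\phi(x)-\phi(y_i)\|^2$ bounds this expectation by $3\sqrt k$. The profiles therefore satisfy $\operatorname{fat}_t\le(3/t)^2$.

Next, let $x$ range over a cube $x^0+[-\delta/d,\delta/d]^d$ in $\ell_1^d$. Integrating derivatives coordinate by coordinate gives
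$$\mathbb E\sup_x\sum_i\sigma_i\|x-y_i\|_1\le\sum_{l=1}^d\int_{|s-x^0_l|\le\delta/d}\mathbb E\Big|\sum_i\sigma_i\operatorname{sgn}(s-y_{il})\Big|\,ds\le2\delta\sqrt k.$$
These profiles satisfy $\operatorname{fat}_t\le(2\delta/t)^2$.

**Step 2: Entropy.** Combine Lemma B.1 with Theorem 3.3 for $p>1$, and with the negative-type bound for $p=1$. This gives $\log N(\varepsilon)\le C\varepsilon^{-q}$, and likewise $\log N(\varepsilon)\le C\varepsilon^{-2}$ for every space of negative type. If $d\varepsilon^q\ge1$, then $\varepsilon^{-q}\le C\Psi_d(\varepsilon)$.

If $d\varepsilon^q<1$, set $\delta=\varepsilon d^{1/q}<1$. For $p>1$, cover $\mathcal X$ by at most $(3/\delta)^d$ balls of radius $\delta$. For $p=1$, use the lattice cubes of side $2\delta/d$ that meet $\mathcal X$. They lie in an $\ell_1$ ball of radius $3$, whose volume is $6^d/d!$, so there are at most $(3e/\delta)^d$ of them.

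Applying Lemma B.1 to the centers in each piece gives
$$\log N(\varepsilon)\le d\log(C/\delta)+C(\delta/\varepsilon)^q\le C\Psi_d(\varepsilon).\tag{5}$$

**Step 3: A finite partition.** Take a maximal separated family of profiles, and assign each $x$ to the first one within $\varepsilon$ of its own. Refine this partition so that the features have diameter at most $\varepsilon$ on each cell. There are $K\le N(\varepsilon)(C/\varepsilon)^m$ Borel cells. Null cells almost surely contain no sample point, and we discard them.

Let $P$ be the operator that averages over cells. Profiles within a cell differ by at most $2\varepsilon$, so $\|D_\mu-PD_\mu\|_{\rm HS}\le2\varepsilon$. By self-adjointness, $\|D_\mu-PD_\mu P\|_{\rm HS}\le4\varepsilon$.

The kernel $\bar\rho$ of $PD_\mu P$ takes values in $[0,1]$ and is constant on products of cells. The difference $F=\rho-\bar\rho$ satisfies
$$\|F\|_{L^2(\mu\otimes\mu)}\le4\varepsilon,\qquad\mathbb E\|F\|^2_{L^2(\hat\mu\otimes\hat\mu)}\le16\varepsilon^2+1/n.$$

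**Step 4: The coupling.** Let $\tau=\frac12\sum_A|\mu(A)-\hat\mu(A)|$, where $A$ ranges over the cells. Then $\mathbb E\tau\le\frac12\sqrt{K/n}$.

Couple $\mu$ and $\hat\mu$ so that the two points share a cell with probability $1-\tau$. For this coupling,
$$\mathcal F\le\varepsilon^2+\tau,\qquad\mathcal R_{\rm GW}^{1/2}\le\|F\|_{L^2(\mu\otimes\mu)}+\sqrt{2\tau}+\|F\|_{L^2(\hat\mu\otimes\hat\mu)}.$$
Thus $\mathbb E\,d_{\rm GW}(\mathfrak X,\hat{\mathfrak X}_n)\le C\varepsilon$ whenever $n\ge K\varepsilon^{-4}$. Step 2 and (3) now give the upper bound. ∎

### C.3 Proof for Theorem 3.4

Write $\theta=k^{-1/q}$, and let $|a|_k=\|a\|_2/\sqrt k$ for $a\in\mathbb R^k$. In this proof, constants depend only on $p$. We construct a set of diameter at most $C$. Rescaling it at the end changes only $c_0$.

**Step 1: Construction.** Write a point of $\ell_p^{k+J+1}$ as $(w,\lambda,h)\in\mathbb R^k\times\mathbb R^J\times\mathbb R$. Call $\lambda$ its *label* and $h$ its *height*.

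Let $M=\lceil k^{1/J}\rceil$. Since $J\ge2q$,
$$M^2\theta\le4.\tag{6}$$
Choose distinct labels $\lambda_1,\dots,\lambda_k\in\{1+1/M,\dots,2\}^J$.

If $p\ge2$, let $b_i$ be the $i$th standard basis vector of $\mathbb R^k$. If $p<2$, let $b_i$ be $k^{-1/p}$ times the $i$th row of a $k\times k$ Hadamard matrix $H$. In both cases $\|b_i\|_p=1$.

Put $R=2J+1$. Let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$, and let $e_0=0$. The set $\mathcal S$ has three types of points:

- anchors $z_j=(0,\,2e_j,\,9R(j+1))$, for $0\le j\le J$;
- probes $y_i=(b_i,\lambda_i,0)$, for $1\le i\le k$;
- cloud points $x_\xi=(k^{-1/p}\xi,0,0)$, for $\xi$ in a set $\Xi\subset[0,\frac12]^k$ chosen in Step 2.

The cloud is $\mathcal C$. Let $\beta$ be the average of the uniform measure on the anchors and the uniform measure on the probes. Each type then has mass $1/3$ under both $\mu$ and $\nu$.

**Step 2: Choosing the cloud.** Put $\psi_i=\rho(\cdot,y_i)$ and $\psi=(\psi_1,\dots,\psi_k)$. We choose $\Xi$ so that distinct cloud points satisfy
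$$\|\psi(x)-\psi(x')\|_\infty\le C\theta,\qquad|\psi(x)-\psi(x')|_k\ge c\theta/L.\tag{7}$$

We first show that, for every $\xi\in[0,\frac12]^k$,
$$\psi_i(x_\xi)^p=\|\lambda_i\|_p^p+S(\xi)+\theta\,\Theta_i(\xi),\tag{8}$$
where $0\le S\le C$, $\Theta(0)=0$, and
$$c_1|\xi-\xi'|_k\le|\Theta(\xi)-\Theta(\xi')|_k\le C|\xi-\xi'|_k.$$

For $p\ge2$, take
$$S(\xi)=1+\frac1k\sum_l\xi_l^p,\qquad\Theta_i(\xi)=\frac{(1-\theta\xi_i)^p-(\theta\xi_i)^p-1}{\theta}.$$
The derivative of $\Theta_i$ in $\xi_i$ has absolute value between $p2^{1-p}$ and $2p$.

For $p<2$, put $g_\pm(s)=\frac12\big((1-s)^p\pm(1+s)^p\big)$ and take
$$S(\xi)=\frac1k\sum_lg_+(\xi_l),\qquad\Theta(\xi)=k^{-1/2}H\,(g_-(\xi_l))_{l\le k}.$$
Here $k^{-1/2}H$ is orthogonal, and $\frac12\le|g_-'|\le3$ on $[0,\frac12]$. This establishes (8) in both cases.

A $|\cdot|_k$-ball of radius $r$ has volume at most $(5r)^k$. A maximal $1/L$-separated subset of $[0,\frac12]^k$ therefore has at least $(L/10)^k$ points. Classify these points in two ways:

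- by the unit lattice cube containing $\Theta(\xi)$, which gives at most $C^k$ classes by the same volume bound;
- by the interval of length $c_1\theta/(2L)$ containing $S(\xi)$, which gives at most $CL\sqrt k$ classes.

Let $\Xi$ be the largest joint class. For $L_0$ large enough,
$$|\Xi|\ge L^{k-1}/C^k\ge L^{k/4}.$$
By (8), both inequalities in (7) hold for the vector $(\psi_i^p)_i$. Since $\frac12\le\psi_i\le C$ on the cloud, they also hold for $\psi$.

For the rest of the proof, fix a coupling $(X,Y)\sim\pi$. Write $T=T_\pi$, $\Gamma=\Gamma_\pi$ and $\gamma=\|\Gamma\|_{\rm HS}$.

**Step 3: Mean distances identify the anchors.** Let $u=D_\mu1$ and $v=D_\nu1$. Then $u-Tv=\Gamma1$ and $v-T^*u=-\Gamma^*1$. Lemma B.3 gives
$$\mathbb E(u(X)-v(Y))^2\le C\gamma.$$

The $(w,\lambda)$ part of every point has norm at most $R$. At a point of height $h$, both $u$ and $v$ therefore lie in $[G(h),G(h)+2R]$. Here $G(h)$ is the mean of $|h-h'|$ under the height distribution, which is the same for $\mu$ and $\nu$.

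Height zero has mass $2/3$, so $G$ has slope at least $1/3$ on $[0,\infty)$. Distinct heights differ by at least $9R$, and hence force $|u(X)-v(Y)|\ge R$. It follows that
$$\mathbb P(X\text{ and }Y\text{ have different heights})\le C\gamma.\tag{9}$$

**Step 4: Anchors identify the probes.** Fix an anchor $z$ and put $\varphi=\rho(\cdot,z)$. By (1),
$$\varphi-T\varphi=\Gamma(\cdot,z)+\mathbb E[\rho(\cdot,z)-\rho(\cdot,X)\mid Y=z].\tag{10}$$
The anchor has mass $1/(3J+3)$ and is the only point at its height. The first term on the right therefore has $L^2(\mu)$ norm at most $C\gamma$. By (9), so does the second.

Exchanging $\mu$ and $\nu$ gives the same bound for $\varphi-T^*\varphi$. Lemma B.3 yields
$$\mathbb E(\rho(X,z)-\rho(Y,z))^2\le C\gamma.\tag{11}$$

If $x$ has height zero and $j$th label coordinate $s\in[0,2]$, then
$$\rho(x,z_j)^p-\rho(x,z_0)^p=(2-s)^p-s^p+\text{const}_j.$$
The derivative of the right side is at most $-1$. On points of height zero, the label is thus a $C$-Lipschitz function of the distances to the anchors.

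Cloud labels and probe labels are at least $1$ apart. Distinct probe labels are at least $1/M$ apart. Combining (9), (11) and Markov's inequality gives
$$\mathbb P(X,Y\text{ have different types})\le C\gamma,\qquad\mathbb P(X,Y\text{ are distinct probes})\le CM^2\gamma.\tag{12}$$

**Step 5: Probes identify the cloud.** Center the probe distances on the cloud:
$$u_i=\Big(\psi_i-\int\psi_i\,d\mu_0\Big)\mathbf 1_{\mathcal C},\qquad v_i=\Big(\psi_i-\int\psi_i\,d\nu_0\Big)\mathbf 1_{\mathcal C}.$$
By (7), $|u_i|,|v_i|\le C\theta$. Since $u_i$ is supported on $\mathcal C$ and has $\mu$-mean zero,
$$(D_\mu u_i)(y_j)=\langle u_i,\psi_j\rangle_\mu=\langle u_i,u_j\rangle_\mu.\tag{13}$$
Hence $|D_\mu u_i|\le C\theta^2$ on the probes, while $|D_\mu u_i|\le C\theta$ everywhere.

On $\mathcal C$, the function $v_i$ differs from $\psi_i$ by a constant. The first bound in (12) and $\mathbb Eu_i(X)=0$ therefore give
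$$\big|\mathbb E[u_i(X)v_i(Y)]-\mathbb E[u_i(X)\psi_i(Y)]\big|\le C\theta\gamma.$$
Combine this with (13) for $j=i$, and then apply (10) with $y_i$ in place of $z$:
$$\begin{aligned}\langle u_i,u_i-Tv_i\rangle_\mu&\le\langle u_i,\psi_i-T\psi_i\rangle_\mu+C\theta\gamma\\&=\langle u_i,\Gamma(\cdot,y_i)\rangle_\mu+\mathbb E\big[(D_\mu u_i)(y_i)-(D_\mu u_i)(X)\mid Y=y_i\big]+C\theta\gamma.\end{aligned}$$

Average over $i$, recalling that $\nu(\{y_i\})=1/(3k)$. By Cauchy–Schwarz, the first term contributes at most $C\theta\gamma$.

The integrand in the second term vanishes if $X=y_i$. It is at most $C\theta^2$ if $X$ is another probe, and at most $C\theta$ otherwise. By (12) and (6), this term contributes at most
$$C\theta^2M^2\gamma+C\theta\gamma\le C\theta\gamma.$$

The same argument applies with $\mu$ and $\nu$ exchanged. Writing $\mathbf u=(u_i)_i$ and $\mathbf v=(v_i)_i$, Lemma B.3 gives
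$$\mathbb E|\mathbf u(X)-\mathbf v(Y)|_k^2\le C\theta\gamma.\tag{14}$$

**Step 6: Counting.** For $L_0$ large, the vector $\mathbf v(Y)$ takes at most $|\mathcal C|/4+1\le|\mathcal C|/2$ values. By (7), the vectors $\mathbf u(x)$ with $x\in\mathcal C$ are $c\theta/L$-separated. At least half of them are therefore at distance at least $c\theta/(2L)$ from every value of $\mathbf v(Y)$.

The corresponding cloud points have $\mu$-mass at least $1/6$. The left side of (14) is thus at least $c\theta^2/L^2$, and so $\gamma\ge c\theta/L^2$. ∎

### C.4 Proof for Theorem 3.2: Lower Bound

All features in this proof are constant.

**Step 1: Random thinning.** We use the usual birthday argument. In Theorem 3.4, let $\nu_0$ be the empirical measure of $N=\lfloor|\mathcal C|/4\rfloor$ independent draws $Z_1,\dots,Z_N$ from $\mu_0$. For every realization, the spaces carrying $\mu$ and $\nu$ have CDOT discrepancy at least $c_2k^{-1/q}L^{-2}$, where $c_2=c_0\sqrt{\alpha/2}$.

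A cloud observation from $\nu$ is generated by choosing a uniform index in $\{1,\dots,N\}$. Whenever an index repeats, replace that observation by a fresh draw from $\mu_0$. Averaged over the $Z_j$, the modified sample has law $\mu^{\otimes n}$. It differs from the original with probability at most $n^2/(2N)$.

A successful test must separate the pairs $(\mu,\mu)$ and $(\mu,\nu)$ by at least $1/3$ in rejection probability. This forces $n^2\ge2N/3$. After enlarging $L_0$, we obtain
$$\log n_{\rm test}(\varepsilon)\ge ck\log L\qquad\text{if }k+J+1\le d\text{ and }\varepsilon\le c_2k^{-1/q}L^{-2}.\tag{15}$$
The argument remains valid if the test sees the coordinates of the sample points.

**Step 2: Dimensions $d\ge2J+4$.** Let $k$ be the largest power of two not exceeding
$$\min\big\{d-J-1,\ (c_2/(\varepsilon L_0^2))^q\big\}.$$
For $\varepsilon_0$ small enough, $k\ge2$. Put $L=(c_2k^{-1/q}/\varepsilon)^{1/2}\ge L_0$, so that (15) applies.

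If the second entry attains the minimum, then $k\ge c\varepsilon^{-q}\ge c\Psi_d(\varepsilon)$.

If the first entry attains it, then $d/4\le k\le d$, and
$$\Psi_d(\varepsilon)\le4k\log\Big(1+\frac1{k\varepsilon^q}\Big)=4k\log\big(1+c_2^{-q}L^{2q}\big)\le Ck\log L.$$
In either case, (15) gives the claimed bound.

**Step 3: Dimensions $d<2J+4$.** On two points at distance one, give the first point mass $1/4$ or $1/4+\delta$, where $\delta\le1/4$. The two mean pairwise distances differ by at least $\delta/2$.

For every coupling, this difference equals $|\langle1,\Gamma_\pi1\rangle|$, which is at most $\|\Gamma_\pi\|_{\rm HS}$. Taking $\delta=C\varepsilon$ therefore makes the discrepancy at least $\varepsilon$.

The laws of the samples are within $n\delta$ in total variation, so $n_{\rm test}\ge c/\varepsilon$. This suffices, since $\Psi_d(\varepsilon)\le C\log(1/\varepsilon)$ in these dimensions.

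Finally, Euclidean metrics have negative type. The case $p=2$, $d=\infty$ thus gives the lower bound for that class. ∎

### C.5 Proof for Corollary 4.2

**Part 1.** The Maurey–Pisier theorem (1976) states that $E$ contains a $(1+\eta)$-isomorphic copy of $\ell_{q_E}^d$ for every $d$ and every $\eta>0$.

Take $p=q_E$ in Theorem 3.4. Embed $\mathcal S$ in $E$ so that no distance increases and each decreases by at most $\eta$. By (1), every kernel $\Gamma_\pi$ changes by at most $2\eta$. For sufficiently small $\eta$, (15) therefore holds with $c_2/2$ in place of $c_2$ and no restriction on $k$. Step 2 of Appendix C.4, with $d=\infty$, gives the claim.

**Part 2.** List as $\mathcal S_1,\mathcal S_2,\dots$ the sets from Theorem 3.4 for all integers $p\ge2$, all $k$, and $L=L_0(p)$. Let $I$ be the disjoint union of the blocks $\mathcal S_j\times\mathbb N$.

For $a=(x,i)$ and $b=(x',i')$ in the same block, put $c_{ab}=1+\eta\rho(x,x')$. Across blocks, put $c_{ab}=1$. Let $E$ be $\ell_2(I)$ with the norm
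$$\|z\|=\max\Big\{\frac{\|z\|_2}{\sqrt2},\ \sup_{a\ne b}\frac{c_{ab}}2|z_a-z_b|\Big\}.$$
This norm lies between $\|z\|_2/\sqrt2$ and $(1+\eta)\|z\|_2/\sqrt2$. Distinct basis vectors satisfy $\|e_a-e_b\|=c_{ab}$.

Lift $\mu$ and $\nu$ to $E$ by spreading each atom $x$ uniformly over the basis vectors indexed by $(x,1),\dots,(x,s)$. The distance kernel becomes $1+\eta\rho-\mathbf 1_{a=b}$. Its three terms enter $\Gamma_\pi$ as follows.

- The constant term contributes nothing.
- The diagonal term contributes at most $2s^{-1/2}$ in Hilbert–Schmidt norm.
- The middle term, averaged over copies, gives $\eta\Gamma_{\bar\pi}$, where $\bar\pi$ is the induced coupling on $\mathcal S_j$.

By Jensen's inequality,
$$\|\Gamma_\pi\|_{\rm HS}\ge\eta\|\Gamma_{\bar\pi}\|_{\rm HS}-2s^{-1/2}.$$
Take $s$ large, and halve all vectors so that the diameter is at most one. The copy indices are independent noise, so the thinning argument still applies. For every integer $p\ge2$, it gives $\log n_{\rm test}(\varepsilon)\ge c_{p,\eta,\alpha}\,\varepsilon^{-p}$ for all sufficiently small $\varepsilon$. Choosing $p>r$ completes the proof. ∎
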